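# Value-Aware Model Learning Without Knowing the Value Function: A Threshold at the Half-Life of the Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-aware model learning aims to spend samples only on the aspects of the dynamics that affect the value function. That function is unknown, and existing guarantees depend on the capacity of the model class over many possible value functions. This paper asks when the true ones are enough.

We consider discounted problems with i.i.d. transitions, finite concentrability, and a model class that contains the true model. We assume only that the predictions of the class about the true value functions have supremum-norm entropy at most $(R/\varepsilon)^{2\alpha}$, with known $R$ and $0<\alpha<1$. The answer depends on the half-life $\tau=\log 2/\log(1/\gamma)$ of the discount.

If the assumption covers predictions unrolled for up to $m$ steps from the optimal value function, then for $m>\tau$ the optimal rate is $n^{-1/(2+2\alpha)}$ up to logarithms, as if that function were known. For $m<\tau$, no sample size suffices. If it covers one-step predictions of the exact value iterates, the rate $n^{-1/\max\{2+2\alpha,\,2\alpha\tau\}}$ is attainable up to logarithms, and no better exponent holds for all finite action spaces. The lower bounds hold for convex classes and with a generative model. Our estimator is not claimed to be computationally efficient.

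## 1 Introduction

Value-Aware Model Learning (VAML) judges a transition model by how well it predicts the expected next value [Farahmand et al., 2017]. The ideal loss uses the optimal value function $V^*$, which the learner does not have. VAML replaces $V^*$ by the worst member of a function space. Iterative VAML (IterVAML) replaces it by the successive iterates of the planner [Farahmand, 2018].

The motivation for both methods is that irrelevant parts of the dynamics should not have to be learned. The guarantee for IterVAML reflects this in its approximation error. Its estimation error, of order $n^{-1/(2+2\alpha)}$, is still set by the entropy of the entire model class, including differences between models that the true value functions never detect. We ask whether a learner can pay only for the differences that they do detect, without being told what these functions are.

We assume i.i.d. data, finite concentrability, a class that contains the true model, and a known supremum-norm entropy bound $(R/\varepsilon)^{2\alpha}$ on certain predictions of the class. The class is otherwise arbitrary. Let
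$$\tau=\frac{\log 2}{\log(1/\gamma)},\qquad\text{so that }\gamma^\tau=\tfrac12 .$$

1. **Predictions from $V^*$.** Suppose the bound holds for predictions obtained by unrolling a model for up to $m$ steps with terminal value $V^*$. If $m>\tau$, the rate $n^{-1/(2+2\alpha)}$ is attainable up to a logarithm, and it is optimal. If $m<\tau$, then for every $n$ there is a problem on which all learners suffer a constant loss. In particular, the complexity of the ideal one-step loss does not control the sample complexity when $\gamma>1/2$.

2. **Predictions along value iteration.** Suppose the bound holds for one-step predictions of the exact iterates. The optimal exponent, over all finite action spaces, is then $1/\max\{2+2\alpha,2\alpha\tau\}$. It equals the exponent of IterVAML's guarantee exactly when $\gamma\le 2^{-\alpha/(1+\alpha)}$. With parametric entropy instead, the rate is $\tilde O(n^{-1/2})$, with polynomial dependence on the horizon.

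IterVAML introduced the iterates to simplify an optimization problem. These results show that they also have a statistical role: at long horizons, simple one-step predictions of the iterates make learning possible, while simple one-step predictions of their limit do not.

The upper bounds are attained by a new estimator, Multilevel VAML (Section 3), and are proved in Section 4. The lower-bound constructions are in Appendix A. Appendix B discusses earlier work.

## 2 Background on Value-Aware Model Learning

Consider a Markov Decision Process (MDP) with state space $\mathcal X$, finite action space $\mathcal A$, known reward $r$, unknown kernel $P^*$, and discount $0<\gamma<1$. We scale the rewards so that $|r|\le 1-\gamma$, which places all value functions in $[-1,1]$. All functions are assumed measurable. The symbol $c$ denotes a constant that may change between occurrences, and it is universal unless arguments are shown.

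For a kernel $P$, write
$$(PV)(x,a)=\int V(x')P(\mathrm dx'|x,a),\qquad T_PV=\max_a\,(r+\gamma PV).$$
Let $V_P$ be the fixed point of $T_P$, and let $V_{P,k}=T_P^k0$ be its exact iterates. Thus $V^*=V_{P^*}$.

The learner is given a model space $\mathcal M$ and transitions whose state-action pairs have distribution $\nu$. The value-aware loss of $P$ at $V$ is $\|(P-P^*)V\|_{2,\nu}$. We use it at the model's own optimal value function:
$$L(P)=\|(P-P^*)V_P\|_{2,\nu}.$$

The performance loss of a policy $\pi$ is $\|Q^*-Q^\pi\|_{1,\rho}$, for a state-action distribution $\rho$. Let $P^\pi$ denote the true state-action kernel under $\pi$. We use the concentrability coefficients of Farahmand [2018]:
$$\bar c(k)=\sup_{\pi_1,\dots,\pi_k}\left\|\frac{\mathrm d\rho P^{\pi_1}\cdots P^{\pi_k}}{\mathrm d\nu}\right\|_{2,\nu},\qquad \bar C=(1-\gamma)^2\sum_{k\ge1}k\gamma^{k-1}\bar c(k).$$
Theorem 2 of that paper implies that an optimal policy $\pi$ of a model $P$ satisfies
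$$\|Q^*-Q^\pi\|_{1,\rho}\le\frac{2\gamma^2\bar C}{(1-\gamma)^2}\,L(P).\tag{1}$$
For a direct proof, let $Q=r+\gamma PV_P$ and $e=\gamma(P^*-P)V_P$. Then $Q^*-Q\le e+\gamma P^{\pi^*}(Q^*-Q)$ and $Q^\pi-Q=e+\gamma P^\pi(Q^\pi-Q)$. Hence
$$0\le Q^*-Q^\pi\le\sum_{k\ge1}\gamma^k\big[(P^{\pi^*})^k-(P^\pi)^k\big]e .$$
Integrating against $\rho$ and applying the Cauchy–Schwarz inequality gives (1).

For a function class $\mathcal G$, the entropy $\mathcal H(\varepsilon,\mathcal G)$ is the logarithm of the least number of sets of supremum-norm **diameter** at most $\varepsilon$ that cover $\mathcal G$. The one-step and $j$-step predictions of $\mathcal M$ about a function $V$ are
$$\mathcal MV=\{PV:P\in\mathcal M\},\qquad \mathcal M^{(j)}V=\{P\,T_P^{j-1}V:P\in\mathcal M\}.$$

## 3 Multilevel Value-Aware Model Learning

The estimator receives a nonempty set of candidates $\mathcal C\subseteq\mathcal M$. In Section 4, these are the models whose own value functions satisfy our entropy assumption. This set can be determined without data.

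By (1), it is enough to find a candidate with small $L(P)$. For a single candidate, we can estimate $P^*V_P$ by regression over $\mathcal MV_P$ and compare the result with $PV_P$. The difficulty is to do this for all candidates at once, because separate regressions require a union bound at the full noise level.

We therefore arrange the candidates in a tree and regress on the *differences* between neighbouring value functions. Deep levels have many nodes, but their targets are small and so have little noise.

Fix $J\ge1$ and an even $n$. Set $\varepsilon_j=2^{1-j}$ and $b_j=2\varepsilon_j$, and define
$$D(\varepsilon)=\mathcal H\big(\varepsilon,\{PV_P:P\in\mathcal C\}\big).$$

**Algorithm 1 (Multilevel VAML)**

1. For $j=0,\dots,J$, partition $\mathcal C$ into $e^{D(\varepsilon_j)}$ cells, on each of which $P\mapsto PV_P$ has diameter at most $\varepsilon_j$. These cells are the nodes of level $j$. Level $0$ has one node, and the nodes of level $J$ are the leaves.
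2. Choose a model $P_u$ in each node $u$, and put $V_u=V_{P_u}$ and $g_u=P_uV_u$. The parent $u^-$ is the node of the previous level that contains $P_u$. For the root, set $V_{u^-}=g_{u^-}=\hat g_{u^-}=0$.
3. Let $\mathcal N_u$ be a smallest subset of $\mathcal MV_u$ that approximates each of its members within $\varepsilon_J$ in supremum norm. For the root, set $\mathcal N_{u^-}=\{0\}$.
4. For $u$ at level $j$, let $\mathcal G_u$ consist of the functions $f-f'$, clipped to $[-b_j,b_j]$, with $f\in\mathcal N_u$ and $f'\in\mathcal N_{u^-}$. Compute
$$\hat f_u\in\operatorname*{argmin}_{f\in\mathcal G_u}\sum_{i\le n/2}\big|f(X_i,A_i)-(V_u-V_{u^-})(X_i')\big|^2,\qquad \hat g_u=\hat g_{u^-}+\hat f_u .$$
5. Return the model $\hat P=P_v$ of a leaf $v$ that minimizes $\sum_{i>n/2}|(g_v-\hat g_v)(X_i,A_i)|^2$, together with an optimal policy $\hat\pi$ of $\hat P$.

Step 4 uses the empirical loss of IterVAML, with an increment of value functions as the target. Since $V_P=\max_a(r+\gamma PV_P)$, every node at level $j$ satisfies
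$$\|g_u-g_{u^-}\|_\infty\le b_j,\qquad \|V_u-V_{u^-}\|_\infty\le b_j.\tag{2}$$

## 4 Theoretical Analysis of Multilevel VAML

We first bound the entropy $D$ of the candidates (Theorem 1), and then the model learning error in terms of $D$ (Theorem 2). Theorem 3 gives the resulting policy guarantees, and Theorem 4 gives the lower bounds.

### 4.1 Capacity of the Candidates

**Assumption A1 (Samples)** The triples $(X_i,A_i,X_i')$, $i\le n$, are i.i.d., with $(X_i,A_i)\sim\nu$ and $X_i'\sim P^*(\cdot|X_i,A_i)$.

The next two assumptions are alternatives. Each is a property of one model $P\in\mathcal M$, relative to a continuous non-increasing function $h$ known to the learner.

**Assumption A2 (Unrolled Predictions)** For a given integer $m\ge1$, we have $\mathcal H(\varepsilon,\mathcal M^{(j)}V_P)\le h(\varepsilon)$ for all $1\le j\le m$ and $\varepsilon>0$.

**Assumption A3 (Predictions Along Value Iteration)** We have $\mathcal H(\varepsilon,\mathcal MV_{P,k})\le h(\varepsilon)$ for all $k\ge0$ and $\varepsilon>0$.

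Either assumption implies
$$\mathcal H(\varepsilon,\mathcal MV_P)\le h(\varepsilon).\tag{3}$$
Under A3, this is because $\|V_P-V_{P,k}\|_\infty\le\gamma^k$, so the left side is at most $h(\varepsilon-2\gamma^k)$ for all large $k$.

We will need only the true model to satisfy one of these assumptions. As an example, let the state be an arbitrarily long string of bits. Each bit is updated independently, with an unknown probability that depends on the action and on $\ell$ given neighbours. Suppose that in the true model, some unknown set of $s$ bits determines the reward and evolves without reference to the other bits.

The exact iterates then depend only on these $s$ bits. Their predictions depend on $d=s|\mathcal A|2^\ell$ probabilities, so $P^*$ satisfies A3 with $h(\varepsilon)=d\log(e+2s/\varepsilon)$. Other models in the same class may have value functions that depend on every bit.

**Theorem 1.** *Let $0<\varepsilon\le2$.*

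*(a) If every member of $\mathcal C$ satisfies A2 with $m>\tau$, then with $\kappa=\frac12-\gamma^m>0$,*
$$D(\varepsilon)\le\big\lceil\kappa^{-1}\log(2/\varepsilon)\big\rceil\,h(\kappa\varepsilon).$$

*(b) If every member of $\mathcal C$ satisfies A3, then with $\bar\tau=\max\{1,\tau\}$ and $K=\lceil\tau\log_2(4/\varepsilon)\rceil$,*
$$D(\varepsilon)\le K\,h\!\left(\tfrac2K(\varepsilon/4)^{\bar\tau}\right).$$

*Proof.* (a) Let $\mathcal U\subseteq\mathcal C$ be a cell on which $PV_P$ has diameter at most $\Delta$, and choose $P'\in\mathcal U$. For every $P\in\mathcal U$,
$$\|PT_P^{m-1}V_{P'}-PV_P\|_\infty\le\gamma^{m-1}\|V_{P'}-V_P\|_\infty\le\gamma^m\Delta .$$
Since $P'$ satisfies A2, we can split $\mathcal U$ into at most $e^{h(\kappa\Delta)}$ cells on which $PT_P^{m-1}V_{P'}$ has diameter at most $\kappa\Delta$. On each of them, $PV_P$ has diameter at most $(2\gamma^m+\kappa)\Delta=(1-\kappa)\Delta$. Start from $\Delta=2$ and repeat while $\Delta>\varepsilon$. There are at most $\lceil\kappa^{-1}\log(2/\varepsilon)\rceil$ rounds, and each adds at most $h(\kappa\varepsilon)$ to the entropy.

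(b) Let $\eta=\frac2K(\varepsilon/4)^{\bar\tau}$. Suppose that $PV_{P,k}$ has diameter at most $\Delta_k$ on a cell, starting from $\Delta_0=0$. Then $V_{P,k+1}$ has diameter at most $\gamma\Delta_k$ there. Choose $P'$ in the cell, and split the cell into at most $e^{h(\eta)}$ parts on which $PV_{P',k+1}$ has diameter at most $\eta$. On each part we may take $\Delta_{k+1}=2\gamma\Delta_k+\eta$. After $K$ rounds,
$$\Delta_K\le K\eta\max\{1,2\gamma\}^{K-1}\le K\eta\,(4/\varepsilon)^{\bar\tau-1}=\varepsilon/2,$$
where we used $(2\gamma)^\tau=2^{\tau-1}$. Finally, $\|PV_P-PV_{P,K}\|_\infty\le\gamma^K\le\varepsilon/4$, so $PV_P$ has diameter at most $\varepsilon$ on each cell. ∎

The factor $2$ in both recursions has the same origin. The assumptions apply at the value function of a *member* of the cell, and say nothing about the centre of the cell. Theorem 4 shows that this factor cannot be removed.

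### 4.2 Error Analysis of Model Learning

The next result does not require $P^*\in\mathcal M$. Define the approximation errors
$$e_{\rm fit}=\sup_{P'\in\mathcal C}\inf_{P\in\mathcal M}\|(P-P^*)V_{P'}\|_{2,\nu},\qquad e_{\rm self}=\inf_{P\in\mathcal C}L(P).$$
The first is the approximation error of IterVAML, restricted to the value functions of the candidates. Both vanish when $P^*\in\mathcal C$.

**Theorem 2.** *Suppose that A1 holds, that every member of $\mathcal C$ satisfies (3), and that $D(\varepsilon_J)<\infty$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$L(\hat P)\le c\left[e_{\rm self}+J(e_{\rm fit}+\varepsilon_J)+\sqrt{\frac{h(\varepsilon_J)+\log(2J/\delta)}{n}}+\sum_{j=0}^J\varepsilon_j\sqrt{\frac{D(\varepsilon_j)}n}\right].$$

*Proof.* Set
$$t_j=D(\varepsilon_j)+2h(\varepsilon_J)+\log\frac{4(J+1)}\delta,\qquad \Sigma=(J+1)(e_{\rm fit}+\varepsilon_J)+\sum_{j=0}^Jb_j\sqrt{t_j/n}.$$

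*Regression.* Fix a node $u$ at level $j$. Let $Y=(V_u-V_{u^-})(X')$ and $f^*=P^*(V_u-V_{u^-})$. By (2), both are bounded by $b_j$. Clipping cannot increase the distance to $f^*$, so some member of $\mathcal G_u$ is within $2(e_{\rm fit}+\varepsilon_J)$ of $f^*$ in $L_2(\nu)$.

For $f\in\mathcal G_u$, the excess loss $\ell_f=(f-Y)^2-(f^*-Y)^2$ satisfies
$$\mathbb E\ell_f=\|f-f^*\|_{2,\nu}^2,\qquad|\ell_f|\le4b_j^2,\qquad\mathbb E\ell_f^2\le16b_j^2\,\mathbb E\ell_f .$$
By Bernstein's inequality, its empirical mean is within $\frac12\mathbb E\ell_f+cb_j^2t_j/n$ of $\mathbb E\ell_f$, except with probability $2e^{-t_j}$. Level $j$ has at most $e^{D(\varepsilon_j)+2h(\varepsilon_J)}$ pairs $(u,f)$. Hence, with probability at least $1-\delta/2$, every node satisfies
$$\|\hat f_u-f^*\|_{2,\nu}^2\le12(e_{\rm fit}+\varepsilon_J)^2+cb_j^2t_j/n .$$
Summing the norms along the path from the root to a leaf $v$ gives $\|\hat g_v-P^*V_v\|_{2,\nu}\le c\Sigma$. With $\phi_u=g_u-\hat g_u$, this implies
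$$\big|\,L(P_v)-\|\phi_v\|_{2,\nu}\big|\le c\Sigma.\tag{4}$$

*Comparison of norms.* Condition on the first half of the data. Let $\nu_n$ be the empirical state-action distribution of the second half. For $u$ at level $j$, put $E_u=\{|\phi_u|>4b_j\}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every node satisfies
$$\nu(E_u)\le2\nu_n(E_u)+ct_j/n,\qquad\nu_n(E_u)\le2\nu(E_u)+ct_j/n.\tag{5}$$

Let $v$ be a leaf, and let $u_0,\dots,u_J=v$ be the path to it. By (2) and clipping, $\|\phi_{u_j}-\phi_{u_j^-}\|_\infty\le2b_j$. Therefore $\|\phi_v-\phi_{u_j}\|_\infty\le2b_j$ and $\|\phi_v\|_\infty\le4b_0$. In particular,
$$\{|\phi_v|>6b_j\}\subseteq E_{u_j}\subseteq\{|\phi_v|>2b_j\}.$$
This gives two pointwise inequalities:
$$\phi_v^2\le36b_J^2+144\sum_jb_j^2\mathbf 1_{E_{u_j}},\qquad \sum_jb_j^2\mathbf 1_{E_{u_j}}\le\phi_v^2/3 .$$
For the first, consider the smallest $j$ with $|\phi_v|>6b_j$, if there is one. The second is a geometric sum. Together with (5), they show that each of $\|\phi_v\|_{2,\nu}$ and $\|\phi_v\|_{2,\nu_n}$ is at most $10$ times the other plus $c\Sigma$.

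*Selection.* The algorithm minimizes $\|\phi_v\|_{2,\nu_n}$. By (4) and the comparison of norms,
$$L(\hat P)\le100\min_vL(P_v)+c\Sigma .$$
If $P\in\mathcal C$ lies in the leaf $v$, then $L(P_v)\le L(P)+2\varepsilon_J$. Thus $\min_vL(P_v)\le e_{\rm self}+2\varepsilon_J$. Expanding $\Sigma$ and using $\sum_jb_j\le8$ completes the proof. ∎

### 4.3 Quality of the Learned Policy

**Theorem 3.** *Suppose that A1 holds, and let $R,d\ge1$ and $0<\alpha<1$. In each case below, let $\mathcal C$ be the set of all models in $\mathcal M$ that satisfy the named assumption, and suppose that it is nonempty. There is a choice of $J$, independent of $P^*$, such that with probability at least $1-\delta$,*
$$\|Q^*-Q^{\hat\pi}\|_{1,\rho}\le\frac{c\,\bar C}{(1-\gamma)^2}\left[e_{\rm self}+e_{\rm fit}\log n+e(n)+\sqrt{\frac{\log(1/\delta)}n}\right].$$
*The first two terms are zero if $P^*$ belongs to $\mathcal M$ and satisfies that assumption. The estimation error $e(n)$ is as follows.*

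*(a) Under A2 with $m>\tau$ and $h(\varepsilon)=(R/\varepsilon)^{2\alpha}$,*
$$e(n)=c(\alpha,R,\kappa)\,n^{-1/(2+2\alpha)}\log n .$$
*If $m\ge2\tau$, the constant depends only on $\alpha$ and $R$.*

*(b) Under A3 with $h(\varepsilon)=(R/\varepsilon)^{2\alpha}$,*
$$e(n)=c(\alpha,R,\gamma)\,n^{-1/\beta}\log^{3/2}n,\qquad\beta=\max\{2+2\alpha,\ 2\alpha\tau\}.$$

*(c) Under A3 with $h(\varepsilon)=d\log(e+R/\varepsilon)$,*
$$e(n)=\frac1{1-\gamma}\sqrt{\frac{d\log(Rn)}n}.$$

*Proof.* We combine (1) with Theorems 1 and 2. Take the least $J$ for which $\varepsilon_J$ is at most $n^{-1/(2+2\alpha)}$, $n^{-1/\beta}$, or $1/n$, respectively. Then $J\le c\log n$, and the terms $J\varepsilon_J$ and $\sqrt{(h(\varepsilon_J)+\log 2J)/n}$ are of the stated order. It remains to bound $S=\sum_j\varepsilon_j\sqrt{D(\varepsilon_j)}$.

(a) We have $D(\varepsilon_j)\le\lceil j/\kappa\rceil\big(R/(\kappa\varepsilon_j)\big)^{2\alpha}$. Since $\alpha<1$, this gives $S\le c(\alpha,R,\kappa)$. If $m\ge2\tau$, then $\kappa\ge1/4$.

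(b) Since $2\alpha\bar\tau\le\beta$, we have $D(\varepsilon_j)\le c(\alpha,R,\gamma)(j+1)^3\varepsilon_j^{-\beta}$. Since $\beta>2$, a geometric sum gives $S\le c(\alpha,R,\gamma)J^{3/2}\varepsilon_J^{1-\beta/2}$. Dividing by $\sqrt n$ gives the claim.

(c) We have $D(\varepsilon_j)\le c\,d\,\bar\tau^2(j+1)^2\log(2R)$. Hence $S\le c\bar\tau\sqrt{d\log(2R)}$, and $\bar\tau\le1/(1-\gamma)$. ∎

With $m\ge2\tau$, part (a) has the same dependence on $n$ and on the horizon as the estimation term of IterVAML, up to a logarithm. It needs no bound on the entropy of $\mathcal M$ itself.

Part (b) relies on the multilevel structure. Fitting each leaf separately would replace $S$ by $\sqrt{D(\varepsilon_J)}$ in this analysis, and would give only the exponent $1/(2+2\alpha\bar\tau)$.

### 4.4 Lower Bounds

We call a loss $\ell$ *unavoidable with $n$ samples* under a list of assumptions if there exist finite spaces $\mathcal X$ and $\mathcal A$, a reward, a **convex** class $\mathcal M$, distributions $\rho$ and $\nu$, and models $P_1,\dots,P_N\in\mathcal M$ such that:

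- each $P_i$ satisfies the assumptions and has $\bar C\le2\sqrt{|\mathcal A|}$;
- every learner has expected performance loss at least $\ell$ when $P^*=P_i$, for some $i$.

The learner may know everything except $i$. It may draw its $n$ state-action pairs from $\nu$, or choose them adaptively.

**Theorem 4.** *Fix $\alpha,\gamma\in(0,1)$. There is a constant $R_0(\alpha)$ such that the following hold for $h(\varepsilon)=(R/\varepsilon)^{2\alpha}$ with $R\ge R_0(\alpha)$.*

*(a) Under A2 with $1\le m<\tau$, a loss $c(\gamma,m)>0$ is unavoidable for every $n$, with two actions.*

*(b) Under A2 and A3 together, for any $m$, a loss $c(\gamma)\,n^{-1/(2+2\alpha)}$ is unavoidable for every $n$, with two actions.*

*(c) Under A3, for every $\zeta>0$ and all sufficiently large $n$, a loss $n^{-1/(2\alpha\tau)-\zeta}$ is unavoidable. The number of actions depends only on $\alpha$, $\gamma$, and $\zeta$.*

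The proofs are in Appendix A. Parts (a) and (b) show that the threshold and the exponent in Theorem 3(a) are sharp. Parts (b) and (c) do the same for the exponent in Theorem 3(b).

In the constructions for (a) and (c), each model moves to rare states whose values, under that model, are unusually high or unusually low. To the value function of any other model, those states look average. Predictions therefore hardly distinguish the wrong models from one another. Meanwhile, the choice between the two kinds of rare states nearly doubles the spread of the true values before discounting.

## 5 Conclusion

We have studied how far the capacity assumption of value-aware model learning can be restricted to the value functions of the true MDP. Under realizability, concentrability, and a supremum-norm entropy bound, predictions from $V^*$ suffice when they are unrolled beyond the half-life of the discount, and fail when they stop short of it. One-step predictions of the exact iterates suffice at every discount, with exponent $1/\max\{2+2\alpha,2\alpha\tau\}$.

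Several questions remain open:

- The estimator enumerates covers and plans exactly. We do not give an efficient implementation, and we do not claim these guarantees for IterVAML itself.
- Our entropy is measured in the supremum norm, whereas Farahmand [2018] uses empirical $L_2$ norms. Our assumptions are therefore not formally weaker than his.
- We do not settle the boundary case $\gamma^m=1/2$, or whether Theorem 4(c) holds for convex classes with two actions.

## A Proof of Theorem 4

Throughout, $r_0=1-\gamma$, and any reward that is not mentioned is zero.

### A.1 A Testing Lemma

Each construction has a finite state space divided into $B$ blocks. Every block has a reference distribution, which is uniform unless stated otherwise. Let $\bar\mu$ be the sum of these distributions.

Three blocks are always present: an absorbing state $\bot$, a start state $x_0$, and a decision block $\mathcal Y$. From $x_0$, every action leads to a uniform $y\in\mathcal Y$. Write $V_i$ and $Q_i$ for the optimal values of $P_i$.

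**Lemma 5.** *Suppose that the following hold.*

1. *There are sets $A_i(y)\subseteq\mathcal A$ such that $Q_i(y,a)\le V_i(y)-G$ for $a\notin A_i(y)$. For $i\ne i'$, the sets $A_i(y)$ and $A_{i'}(y)$ are disjoint for at least a quarter of the $y\in\mathcal Y$.*
2. *Some kernel $P_0$ satisfies $\mathrm{KL}(P_i(\cdot|x,a)\,\|\,P_0(\cdot|x,a))\le I$ for all $i,x,a$, and $\log N\ge2nI+2$.*
3. *Starting from $x_0$, under every $P_i$ and every sequence of policies, the state distribution at each time is at most $\Lambda\bar\mu$.*

*Then there are $\rho$ and $\nu$ with $\bar C\le2\sqrt{|\mathcal A|}$ for every $P_i$, such that every learner has expected loss at least $\gamma G/(48\sqrt{B\Lambda})$ for some $i$.*

*Proof.* Let $\eta=1/(3\sqrt{B\Lambda})$. Give $\rho$ and $\nu$ uniform actions, and state marginals $(1-\eta)\delta_\bot+\eta\delta_{x_0}$ and $\frac12\delta_\bot+\frac1{2B}\bar\mu$, respectively. A probability density bounded by $b$ has $L_2$ norm at most $\sqrt b$. Hence
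$$\bar c(k)\le\sqrt{2|\mathcal A|}+\eta\sqrt{2B\Lambda|\mathcal A|}\le2\sqrt{|\mathcal A|},$$
and the same bound holds for $\bar C$.

By condition 1, a policy acts in $A_i(y)$ with probability above $7/8$, for uniform $y$, for at most one index $i$. Draw the true index uniformly. By the chain rule, its mutual information with the learner's observations is at most $nI$, even under adaptive sampling. By Fano's inequality, the index can be identified with probability at most $(nI+\log2)/\log N\le1/2$.

So with probability at least $1/2$, the output policy acts outside $A_i(y)$ with probability at least $1/8$. Its performance loss is then at least $\eta\gamma G/8$. ∎

### A.2 Unrolling for Less Than the Half-Life

**Construction.** Since $\gamma^m>1/2$, the number $p=1-1/(2\gamma^m)$ lies in $(0,1/2)$. Let $\mu$ be the product Bernoulli($p$) distribution on $\{0,1\}^N$, and let $\mu_i=\mu(\cdot\mid x_i=1)$. Take $\mathcal A=\{\pm1\}$ and $\mathcal Y=\{\pm1\}^N$.

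For each phase $t=1,\dots,m$, there is a block of states $(t,s,x)$ with $s=\pm1$ and $x\in\{0,1\}^N$. Its reference distribution has uniform $s$ and $x\sim\mu$. Under $P_i$:

- From $y\in\mathcal Y$, action $a$ leads to $(1,ay_i,x')$ with $x'\sim\mu_i$.
- From $(t,s,x)$ with $t<m$, the next state is $(t+1,s,x)$.
- The state $(m,s,x)$ pays $r_0s$ and leads to $(1,s(2x_i-1),x')$ with $x'\sim\mu_i$.

Let $\mathcal M$ be the convex hull of $P_1,\dots,P_N$.

**Values.** With $w=r_0/(\frac12-p)$, we have
$$V_i(t,s,x)=\gamma^{m-t}w\,s\,(x_i-p).$$
The Bellman equation is immediate for $t<m$. For $t=m$, the identity $\gamma^m(1-p)=\frac12$ gives
$$r_0s+\gamma^mw(1-p)\,s\,(2x_i-1)=ws(\tfrac12-p)+ws(x_i-\tfrac12)=ws(x_i-p).$$
It follows that $Q_i(y,a)=w\,ay_i/2$.

**Entropy.** Fix $i$, let $P=\sum_{i'}\theta_{i'}P_{i'}$, and put $U_j=T_P^jV_i$. All models agree at phases $t<m$. By induction, $U_j=V_i$ at phases $t\le m-j$. In particular, $U_j=V_i$ at phase $1$ for all $j\le m-1$.

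The transitions that depend on the model all lead to phase $1$. For $i'\ne i$, the mean of $x_i-p$ under $\mu_{i'}$ is zero. On these transitions we therefore have $PU_j=\theta_iP_iV_i$ for $j\le m-1$. All other transitions are common to the models.

By induction on $j\le m-1$, the function $PU_j$ depends only on $\theta_i$, and is $1$-Lipschitz in it. Hence
$$\mathcal H(\varepsilon,\mathcal M^{(j)}V_i)\le\log\lceil1/\varepsilon\rceil\le c(\alpha)\varepsilon^{-2\alpha}\qquad(1\le j\le m),$$
so A2 holds.

**Loss.** Apply Lemma 5 with $A_i(y)=\{y_i\}$, $G=w$, $B=m+3$, $\Lambda=2/p$, and $I=\log(2/p)$. Here $P_0$ replaces each model-dependent transition by the reference distribution of phase $1$. None of these constants depends on $N$, so taking $N$ large enough proves part (a). ∎

### A.3 The Regression Rate

This is the usual hypercube construction. Let $w=n^{-1/(2+2\alpha)}$, $M=\lceil32nw^2\rceil$, $\mathcal Y=\{1,\dots,M\}$, and $\mathcal A=\{\pm1\}$. There are two more states $s=\pm1$, which pay $r_0s$ and lead to $\bot$. For $\sigma\in[-1,1]^M$, the model $P_\sigma$ moves from $(y,a)$ to a state $s$ with mean $wa\sigma_y$. This class is convex.

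Every prediction in A2 and A3 is $w$-Lipschitz in $\sigma$ for the supremum norm. Since $nw^2=w^{-2\alpha}\ge1$, each of these prediction classes has entropy at most
$$M\log\lceil2w/\varepsilon\rceil\le c(\alpha)M(w/\varepsilon)^{2\alpha}\le c(\alpha)\varepsilon^{-2\alpha}.$$

The Gilbert–Varshamov bound gives $N\ge e^{M/8}$ vertices of the cube that differ pairwise in at least $M/4$ coordinates. With $P_0$ given by $\sigma=0$, we may take $I=w^2$, and then $\log N\ge4nw^2\ge2nI+2$. Lemma 5 with $G=2\gamma r_0w$, $B=4$, and $\Lambda=2$ proves part (b). ∎

### A.4 Amplification Along Value Iteration

**Two functions of a word.** Fix $p\in(0,1/7)$ and an integer $k_0$ with $pk_0>(1+4p)/(2\alpha)$. Choose a prime $q\ge k_0$ so large that $q^{k_0}/\lceil pq\rceil!\le p$. For $a,\omega\in\mathbb F_q^q$, let $\operatorname{agr}(a,\omega)$ be the fraction of coordinates on which they agree.

Let $\mathcal K^+$ be the Reed–Solomon code consisting of the evaluations on $\mathbb F_q$ of polynomials of degree less than $k_0$. Any $k_0$ coordinates of a uniform codeword are independent and uniform. Define
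$$F^+(\omega)=\max_{a\in\mathcal K^+}\operatorname{agr}(a,\omega),\qquad \mathcal K^-=\{a:F^+(a)\le p\},\qquad F^-(\omega)=\max_{a\in\mathcal K^-}\operatorname{agr}(a,\omega).$$
Let $\bar F^\pm$ be the means of $F^\pm$ over uniform words.

By a union bound, a uniform word lies outside $\mathcal K^-$ with probability at most
$$q^{k_0}\binom q{\lceil pq\rceil}q^{-\lceil pq\rceil}\le p .$$
Thus $\bar F^+\le2p$ and $\bar F^-\ge1-p$. On $\mathcal K^+$, we have $F^+=1$ and $F^-\le p$. Consequently, the numbers
$$\Delta_+=1-\bar F^+,\qquad\Delta_-=\bar F^--\mathbb E_{\omega\in\mathcal K^+}F^-(\omega)$$
lie in $[1-2p,1]$. Set $\lambda=(1-p)(\Delta_++\Delta_-)$, so that $\lambda\ge2-6p>1$.

**Hidden labels.** Set
$$\Lambda=2q^q,\quad N=\lceil e^{2n\log\Lambda+2}\rceil,\quad M=\lceil n^{1+3p}\rceil,\quad\vartheta=n^{-p},\quad\xi=n^{-(1+4p)/(2\alpha)}.$$
For large $n$, there are maps $\omega_1,\dots,\omega_N:\{1,\dots,M\}\to\mathbb F_q$ such that
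$$\Big|\frac1M\sum_u\chi\big(\omega_i(u)-\omega_{i'}(u)\big)\Big|\le\vartheta\tag{6}$$
for all $i\ne i'$ and all nontrivial additive characters $\chi$. Indeed, by Hoeffding's inequality, independent uniform maps fail with probability at most $4qN^2e^{-M\vartheta^2/4}$. This tends to zero, because $M\vartheta^2\ge n^{1+p}$ and $\log N=O(n)$.

Let $\mathcal Y=\{1,\dots,M\}\times\mathbb F_q$ and $\sigma_i(u,b)=\omega_i(u)+b$. Apply $\sigma_i$ coordinatewise to $x\in\mathcal Y^q$. Let $\mu_i$ be uniform on $\{x:\sigma_i(x)\in\mathcal K^+\}$. Its density with respect to the uniform distribution is at most $q^q$.

Suppose that $x\sim\mu_{i'}$ with $i'\ne i$. Then $\sigma_i(x)$ is a uniform codeword plus independent noise, whose coordinates are i.i.d. copies of $\omega_i(u)-\omega_{i'}(u)$. A nontrivial character of $\mathbb F_q^q$ has mean zero on this word if it involves at most $k_0$ coordinates. Otherwise, by (6), its mean has modulus at most $\vartheta^{k_0}$. Fourier expansion gives, for large $n$,
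$$\big|\mathbb E_{x\sim\mu_{i'}}F^\pm(\sigma_i(x))-\bar F^\pm\big|\le q^q\vartheta^{k_0}\le\xi.\tag{7}$$

**Construction.** Let $K=1+\lceil\log(1/\xi)/\log\lambda\rceil$ and $w_t=p\lambda^{t-K}$. Then $w_1\le\xi$ and $w_K=p$. There are two further kinds of blocks, with $s=\pm1$ in both:

- Delay states $(t,s)$ for $0\le t<K$. The state $(t,s)$ leads to $(t-1,s)$, except that $(0,s)$ pays $r_0s$ and leads to $\bot$.
- Word states $(t,s,x)$ for $1\le t\le K$ and $x\in\mathcal Y^q$.

Take $\mathcal A=\mathbb F_q^q$. At a word state with sign $s$, any action outside $\mathcal K^s$ is replaced by a fixed member of $\mathcal K^s$. Write $g=\operatorname{agr}(a,\sigma_i(x))$ for the resulting action $a$. Under $P_i$:

- From $(1,s,x)$, the next state is $(0,s')$, where $s'$ has mean $w_1(g-\bar F^s)$.
- From $(t,s,x)$ with $t\ge2$, with probability $1-p$ the next state is $(t-1,s',x')$. Here $x'\sim\mu_i$ and, independently, $s'=+1$ with probability $g$.
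- With the remaining probability $p$, it is the delay state $(t-1,s')$, where $s'$ has mean $\big[(1-p)w_{t-1}\Delta_--w_t\bar F^s\big]/p$. Both terms in the bracket lie in $[0,p]$, so this mean is valid.
- From $y\in\mathcal Y$, the next state is $(K,s',x')$ with $x'\sim\mu_i$. Here $s'=+1$ if $a_1=\sigma_i(y)$, and $s'=-1$ otherwise.

Let $\mathcal M$ be the convex hull of $P_1,\dots,P_N$.

**Values.** The delay state $(t,s)$ has value $r_0\gamma^ts$. We claim that
$$Q_i\big((t,s,x),a\big)=r_0\gamma^tw_t(g-\bar F^s),\qquad V_i(t,s,x)=r_0\gamma^tw_t\big(F^s(\sigma_i(x))-\bar F^s\big).$$
The second identity follows from the first by maximizing over $a\in\mathcal K^s$. The first is immediate for $t=1$. For $t\ge2$, induction shows that $Q_i/(r_0\gamma^t)$ equals
$$(1-p)w_{t-1}\big[g\Delta_+-(1-g)\Delta_-\big]+(1-p)w_{t-1}\Delta_--w_t\bar F^s=w_t(g-\bar F^s).$$

**Entropy.** Regard $t$ as a layer, and place $\mathcal Y$ and $x_0$ in layers $K+1$ and $K+2$. Every transition from a positive layer descends by one layer, and only layer $0$ pays a reward. So the iterate $V=V_{P_i,k}$ equals $V_i$ on layers below $k$, and is zero elsewhere.

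Let $E$ be the linear space of state-action functions that have the form $q^{-1}\sum_j\psi_t(x_j,a_j)$ on the word states of layer $t$, have the form $\psi(y,a_1)$ on $\mathcal Y$, and vanish elsewhere. Then $\dim E\le(K+1)Mq^2$.

For $i'\ne i$, write $P_{i'}V=f_0+f_{i'}$. Here $f_{i'}$ collects the contributions of transitions into word states, together with the term proportional to $g$ in layer $1$. The remainder $f_0$ does not depend on $i'$. Each $f_{i'}$ lies in $E$, because it is affine in the agreement on every layer. By (7) and $w_1\le\xi$, we also have $\|f_{i'}\|_\infty\le\xi$.

Thus $\mathcal MV$ lies in the sum of the segment $[f_0,P_iV]$, of length at most $3$, and the ball of radius $\xi$ in $E$. The volumetric covering bound gives
$$\mathcal H(\varepsilon,\mathcal MV)\le\log\lceil6/\varepsilon\rceil+\mathbf 1\{\varepsilon<4\xi\}\dim E\,\log(1+8\xi/\varepsilon)\le c(\alpha)\big(1+\xi^{2\alpha}\dim E\big)\varepsilon^{-2\alpha}.$$
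Since $\xi^{2\alpha}\dim E=O(n^{-p}\log n)$, A3 holds for large $n$.

**Loss.** Take $A_i(y)=\{a:a_1=\sigma_i(y)\}$. By (6), $\sigma_i$ and $\sigma_{i'}$ agree on at most a fraction $1/q+\vartheta\le3/4$ of $\mathcal Y$ for large $n$. The action gap is
$$r_0\gamma^{K+1}w_K(\Delta_++\Delta_-)\ge G:=r_0p\gamma^{K+1}.$$

Let $P_0$ have the block-to-block transition probabilities common to all the models, and be uniform within blocks. Every $P_i$ has density at most $\Lambda$ with respect to $P_0$. So Lemma 5 applies with $I=\log\Lambda$ and $B=2K+3$. Since $\gamma^K\ge\gamma^2\xi^{1/(\tau\log_2\lambda)}$, the expected loss is at least
$$\frac{c(\alpha,\gamma,p)}{\sqrt{\log n}}\;n^{-\frac{1+4p}{2\alpha\tau\log_2(2-6p)}}.$$
The exponent tends to $1/(2\alpha\tau)$ as $p\to0$. Choosing $p$ small enough proves part (c). ∎

## B Brief Comparison with Earlier Work

**Value-aware models.** The closest work is Farahmand [2018], whose setting, regression loss, and error propagation bound we use. Ayoub et al. [2020] analyze value-targeted regression online. Their covering number identifies two models only when they agree on the optimal value functions of *all* models in the class. That number is at least $N$ at small scales in Section A.2, although each $V_i$ separately sees a one-parameter family.

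Value equivalence and its multi-step versions describe which models suffice for planning [Grimm et al., 2020, 2021]. Unrolled value predictions are used by Oh et al. [2017] and Schrittwieser et al. [2020], and Voelcker et al. [2025] study the calibration of such losses. Dann et al. [2026] study a minimax objective for policy-aware simulators. Dabney et al. [2021] argue that representations should fit the whole path of value functions. We are not aware of earlier sample complexity bounds under A2 or A3, or of the half-life threshold.

**Bellman residual estimation.** Estimating the backup of each candidate by regression, and then selecting a small residual, is an established idea [Antos et al., 2008, Farahmand and Szepesvári, 2011, Chen and Jiang, 2019]. Those analyses take the capacity or the number of the candidates as given, whereas Theorem 1 derives it.

Regression on increments follows chaining [Dudley, 1967], multilevel Monte Carlo [Heinrich, 2001, Giles, 2008], and recentring in value iteration [Sidford et al., 2018]. The comparison of norms in Theorem 2 is in the spirit of the optimistic rates of Srebro et al. [2010].

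**Lower bounds.** Foster et al. [2022] show that a small realizable value class does not suffice under concentrability. In their construction, the backups of wrong candidates are complex. Section A.2 treats the complementary case, in which the backups of each $V_i$ are simple but there are too many candidates. Our use of hidden subsets of states is inspired by their construction.

Geometric error amplification also appears in lower bounds for linear value functions [Wang et al., 2021, Zanette, 2021]. The estimate (7) is an instance of bounded independence plus noise [Haramaty et al., 2018].
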